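# Bandits with Low-Rank Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with expert advice, following an expert produces a random outcome, and only the loss of that outcome is observed. We study advice of rank $d$ with arbitrary adversarial losses and with no limit on the number of experts or outcomes. Treating this problem as a linear bandit gives regret of order $d\sqrt T$ up to logarithms, and requires knowing the span of the advice. We determine the minimax regret up to constant factors. It is $\Theta(\sqrt{dT})$ when the span is known and $\Theta(\sqrt{dT\log d})$ when it is unknown. The upper bounds use analogues of Tsallis and Shannon entropy that are built from the cone of nonnegative vectors in the span. The lower bound for an unknown span holds even with full information, so the rate $O(\sqrt{dT})$ sought in the low-rank experts problem of Hazan, Koren, Livni and Mansour is unattainable. We also give a high-probability guarantee against adaptive adversaries, and applications to causal bandits and to Markov decision processes with linear transitions and unrestricted state losses.

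## 1 Introduction

A decision often affects a loss only through an intermediate outcome. A treatment rule induces a distribution over patient states, and a recommendation policy induces a distribution over displayed items. The first link, from decision to outcome, is frequently known by design or estimable from records that contain no losses. The second link, from outcome to loss, is expensive to observe, need not follow a parametric model, and may change over time. It is natural to ask how far structure in the first link reduces the cost of learning the second.

Bandits with expert advice (Auer et al., 2002) formalize this situation. Each of $N$ experts proposes a distribution over $K$ outcomes. The learner follows one expert and observes the sampled outcome and its loss. The version with fixed advice is known as mediator feedback (Metelli et al., 2021), and it contains causal bandits with known marginals (Lattimore et al., 2016). In these applications both $N$ and $K$ can be enormous, while the proposed distributions have few degrees of freedom.

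We describe this structure by rank. Writing $p_{t,i}$ for the density proposed by expert $i$ in round $t$, we assume
$$p_{t,i}(x)=\langle\phi_i,\mu_t(x)\rangle,\qquad \phi_i,\ \mu_t(x)\in\mathbb R^d .$$
The factors may have negative entries, and the losses are unrestricted apart from boundedness. Expected losses are then linear in $\phi_i$. If these features are known, linear bandit algorithms give regret of order $\min\{\sqrt{dT\log N},\,d\sqrt{T\log T}\}$ (Bubeck et al., 2012). The known lower bound is only $\sqrt{dT}$. If the features are unknown, we are aware of no earlier bound that is independent of both $N$ and $K$.

We close both gaps with a method called Cone-Entropy Regularization for Advice (CERA). It rests on the observation that an importance-weighted loss estimate is a nonnegative vector in a $d$-dimensional space. We construct one convex function, with values in $[0,d]$, that has the curvature of Tsallis entropy along every such vector at once. The resulting rates are as follows.

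| Setting | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| Bandit, known span | $\min\{\sqrt{dT\log N},d\sqrt{T\log T}\}$ | $\sqrt{dT}$ | $\Theta(\sqrt{dT})$ |
| Bandit, unknown span | $\sqrt{dT\log N}$ | $\sqrt{dT}$ | $\Theta(\sqrt{dT\log d})$ |
| Full information, unknown span | $\min\{\sqrt{dT\log T},d\sqrt T\}$ | $\sqrt{dT}$ | $\Theta(\sqrt{dT\log d})$ |

Three lines of work are closest to ours. For general advice, Exp4 has regret $O(\sqrt{KT\log N})$ (Auer et al., 2002). McMahan and Streeter (2009) and Eldowa et al. (2024) replace $K$ by measures of disagreement among the experts. These measures are at most $d$, but the factor $\log N$ remains. For causal bandits, Lu et al. (2020) obtain $\widetilde O(\sqrt{KT})$, and Liu et al. (2024) introduce the rank of the marginals through a reduction to linear bandits. Best-of-both-worlds guarantees for that model are studied in a recent preprint (arXiv:2612.48989). For full information, Hazan et al. (2016) prove the bounds $O(d\sqrt T)$ and $\Omega(\sqrt{dT})$ for losses in an unknown subspace, and leave the gap open. Koren and Livni (2017) close it up to a logarithmic factor. We show that a logarithm is necessary, that it is $\log d$, and that the same rate is attainable with bandit feedback.

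Our contributions are the following. First, we construct Tsallis-type and Shannon-type regularizers for an arbitrary span. Second, for a known span we prove expected regret at most $\sqrt{8dT}$, together with a high-probability bound. Third, for an unknown span we prove matching upper and lower bounds of order $\sqrt{dT\log d}$. Fourth, we derive consequences for causal bandits, linear transition models and inexact advice.

## 2 Low-Rank Advice Framework

Let $\Delta$ be the probability simplex in $\mathbb R^N$, with vertices $e_1,\dots,e_N$, and let $\mathbf 1$ be the all-ones vector. Outcomes lie in a $\sigma$-finite measure space $(\mathcal X,\nu)$. Each round $t=1,\dots,T$ proceeds as follows.

1. Knowing the past, the environment chooses a loss function $\ell_t:\mathcal X\to[0,1]$ and advice $p_t:\mathcal X\to\mathbb R_+^N$. Each coordinate $p_{t,i}$ is a probability density.
2. The learner chooses $\lambda_t\in\Delta$. An expert $i_t\sim\lambda_t$ and an outcome $x_t\sim p_{t,i_t}$ are drawn.
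3. The learner incurs and observes a loss $y_t\in[0,1]$ with conditional mean $\ell_t(x_t)$. It also observes the *likelihood vector* $a_t=p_t(x_t)$.

The learner does not need to see the advice before acting. With $L_t=\int\ell_t\,p_t\,d\nu\in[0,1]^N$ denoting the mean losses of the experts, the regret is
$$\operatorname{Reg}_T=\mathbb E\sum_{t=1}^Ty_t-\min_i\ \mathbb E\sum_{t=1}^TL_{t,i}.$$

The advice has *rank at most $d$* if some $d$-dimensional subspace $V\subseteq\mathbb R^N$ contains $p_t(x)$ for all $t$ and $x$. We call $V$ the span. Since $\int p_t\,d\nu=\mathbf 1$, we have $\mathbf 1\in V$. Hence the cone $C=V\cap\mathbb R_+^N$ has nonempty interior in $V$.

Fix a Lebesgue measure on $V$ and define
$$B(z)=\log\int_Ce^{-\langle f,z\rangle}\,df\in(-\infty,\infty],\qquad z\in\mathbb R_+^N .$$
This is the logarithm of the classical characteristic function of a cone. Güler (1996) identified it with the universal barrier of Nesterov and Nemirovskii (1994). Barriers have served as bandit regularizers since Abernethy et al. (2008), but they are unbounded, which costs a logarithm of $T$. We instead average shifted copies of $B$. Let $\lambda^\circ$ minimize $B$ over $\Delta$, and put
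$$D_\gamma(\lambda)=B(\lambda+\gamma\lambda^\circ)-B\big((1+\gamma)\lambda^\circ\big),$$
$$\psi(\lambda)=\frac1{2\pi}\int_0^\infty\gamma^{-1/2}D_\gamma(\lambda)\,d\gamma,\qquad \Omega(\lambda)=2\int_0^dD_\gamma(\lambda)\,d\gamma .$$
Write $R_d=2d\log\{e(d+1)\}$.

**Proposition 1 (Cone entropies).** *The minimizer $\lambda^\circ$ exists, and $\psi$ and $\Omega$ are continuous and convex on $\Delta$. For every $a\in C\setminus\{0\}$ we have $\langle a,\lambda^\circ\rangle>0$. With $w_a(\lambda)=\langle a,\lambda\rangle/\langle a,\lambda^\circ\rangle$, the following hold on $\Delta$:*

*(i) $w_a\le d$;*

*(ii) $0\le\psi\le d$, and $\psi+\sqrt{w_a}$ is convex;*

*(iii) $0\le\Omega\le R_d$, and $\Omega-w_a\log w_a$ is convex.*

When $V=\mathbb R^N$, one finds $\psi(\lambda)=d-\sum_i\sqrt{d\lambda_i}$. This is the Tsallis entropy behind the optimal $d$-armed bandit algorithm of Audibert and Bubeck (2009). Proposition 1 shows that its two useful properties, range and curvature, persist for cones with arbitrarily many extreme rays.

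## 3 Optimization Procedure under Low-Rank Advice

### 3.1 Observed data and estimation principle

Let $\mathbb E_t$ denote expectation given the past and the environment's choices in round $t$. The outcome has density $\langle p_t(\cdot),\lambda_t\rangle$, so $z_t=\langle a_t,\lambda_t\rangle$ is almost surely positive. The usual importance-weighted estimate $\widehat L_t=y_ta_t/z_t$ satisfies
$$\widehat L_t\in C,\qquad\langle\widehat L_t,\lambda_t\rangle=y_t,\qquad\mathbb E_t\widehat L_{t,i}\le L_{t,i}.\tag{1}$$
Its direction is determined by the advice, and the loss only determines its length. The regularizer can therefore be designed from the advice alone.

### 3.2 The CERA algorithms

Ties in all optimization problems are broken by a fixed measurable rule.

**Algorithm 1 (CERA with a known span).** The inputs are $V$ and $\eta>0$. In round $t$, play
$$\lambda_t\in\arg\min_{\lambda\in\Delta}\Big\{\eta\sum_{s<t}\langle\widehat L_s,\lambda\rangle+\mathcal R(\lambda)\Big\}.$$

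- Version (a) uses $\mathcal R=\psi$ and $\widehat L_t=y_ta_t/z_t$.
- Version (b) uses $\mathcal R=\Omega$ and $\widehat L_t=y_ta_t/(z_t+\eta\langle a_t,\lambda^\circ\rangle)$.

The denominator in version (b) is a form of implicit exploration (Neu, 2015).

When the span is unknown, we enlarge a working subspace whenever a new direction appears, as Hazan et al. (2016) do. To avoid restarting each time, we need regularizers that increase with the subspace. Let $U\ni\mathbf 1$ have basis $f_1,\dots,f_k$, and let $df$ be Lebesgue measure in these coordinates. For $D\ge k$, define
$$A_U(\lambda,\gamma)=\log\Big[(1+\gamma)^k\int_{U\cap\mathbb R_+^N}e^{-\langle f,\lambda\rangle-\gamma\|f\|_\infty}df\Big],\qquad\Psi_{U,D}(\lambda)=\int_0^1A_U(\lambda,v^2/D)\,dv .$$

**Algorithm 2 (CERA with an unknown span).** Start with $f_1=\mathbf 1$, $U=\operatorname{span}\{\mathbf 1\}$, $D=1$ and $G=0$. Write $\eta_D=\sqrt{D\log(2eD)/T}$. In round $t$:

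1. Play $\lambda_t\in\arg\min_{\lambda\in\Delta}\{\eta_D\langle G,\lambda\rangle+\Psi_{U,D}(\lambda)\}$.
2. If $a_t\in U$, add $\widehat L_t=y_ta_t/z_t$ to $G$.
3. Otherwise set $\widehat L_t=0$ and $U'=U+\mathbb Ra_t$. Append to the basis a point of $U'\cap[0,1]^N$ at maximal Euclidean distance from $U$, and replace $U$ by $U'$. If now $\dim U>D$, double $D$ and reset $G=0$.

## 4 Theoretical Analysis

None of the bounds below depends on $N$ or $\mathcal X$. All proofs are in the Supplementary Material.

**Assumption 1 (Known span).** The learner is given a $d$-dimensional subspace $V$ that contains $p_t(x)$ for all $t$ and $x$.

**Theorem 1 (CERA with a known span).** *Under Assumption 1, Algorithm 1(a) with $\eta=\sqrt{d/(2T)}$ satisfies*
$$\operatorname{Reg}_T\le\sqrt{8dT}.$$

The likelihood vector is essential here. If it is withheld, a binary outcome with loss $\ell(x)=x$ reproduces a Bernoulli linear bandit, where regret of order $d\sqrt T$ is unavoidable (Dani et al., 2008).

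The next result compares the realized loss with the best expert in hindsight. A union bound over experts would bring back $\log N$. We avoid it by using $\Omega$ for concentration as well as for learning.

**Theorem 2 (High-probability guarantee).** *Under Assumption 1, let $\delta\in(0,1)$ and $\Gamma=2R_d+d\log(2/\delta)$. With probability at least $1-\delta$, Algorithm 1(b) with $\eta=\sqrt{\Gamma/(4T)}$ satisfies*
$$\sum_{t=1}^Ty_t-\min_i\sum_{t=1}^TL_{t,i}\le4\sqrt{\Gamma T}+\log(2/\delta).$$

The leading term is $O(\sqrt{dT\log(2d/\delta)})$. We now drop Assumption 1.

**Theorem 3 (CERA with an unknown span).** *For arbitrary advice, let $d_T=\dim\operatorname{span}\{\mathbf 1,a_1,\dots,a_T\}$. Algorithm 2 satisfies*
$$\operatorname{Reg}_T\le15\,\mathbb E\sqrt{T\,d_T\log(4e\,d_T)} .$$

The algorithm needs no bound on the rank, and only the observed likelihood vectors count. Its extra logarithm cannot be removed.

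**Theorem 4 (Lower bound for an unknown span).** *Let $d\ge3$ and $T\ge d\log d$. There is a finite $N$ such that, for every learner, some fixed sequence of losses and advice of rank at most $d$ on two outcomes gives*
$$\operatorname{Reg}_T\ge10^{-3}\sqrt{dT\log d}.$$
*This holds even if the learner sees all of $p_t$ before round $t$ and all of $\ell_t$ after it.*

**Corollary 1 (Minimax rates).** *For $d\ge3$ and $T\ge d\log d$, the minimax regret for advice of rank at most $d$, in the worst case over $N$ and the span, is $\Theta(\sqrt{dT})$ if the span is known and $\Theta(\sqrt{dT\log d})$ if it is unknown.*

**Corollary 2 (Low-rank experts).** *Consider prediction with full information, where the loss vectors in $[0,1]^N$ lie in an unknown subspace of dimension at most $d$. For $d\ge3$ and $T\ge d\log d$, the minimax regret, in the worst case over $N$, is $\Theta(\sqrt{dT\log d})$.*

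With a known subspace, the full-information rate is $\Theta(\sqrt{dT})$ (Hazan et al., 2016). Thus, in the worst case over rank-$d$ problems, bandit feedback costs only a constant factor, while not knowing the span costs a factor $\sqrt{\log d}$.

## 5 Applications to Causal Bandits and Linear Transitions

In a causal bandit with known marginals, experts are interventions and outcomes are post-action contexts. Theorem 1 gives regret at most $\sqrt{8dT}$, where $d$ is the dimension of the span of the marginals. This removes the dependence on the number of interventions from the guarantee of Liu et al. (2024), and it allows adversarial losses.

Next, consider an episodic Markov decision process with $H$ steps and a known initial distribution. Suppose the transition densities are known and linear in the sense of Jin et al. (2020):
$$P_h(x'\mid x,u)=\langle\phi_h(x,u),\mu_h(x')\rangle,$$
where $u$ is the action and $\phi_h$ is bounded with values in $\mathbb R^d$. Before episode $t$, the environment chooses arbitrary functions $\ell_{t,h}:\mathcal X\to[0,1]$. At step $h$, the learner incurs and observes only $\ell_{t,h}(x_{h+1})$.

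**Corollary 3 (Linear transitions with unrestricted state losses).** *For any finite class of possibly history-dependent policies, regret at most $H\sqrt{8dT}$ is attainable over $T$ episodes. For $T\ge d\ge2$, this is optimal up to a constant factor in the worst case.*

The bound is independent of the numbers of states, actions and policies. Supplementary S2 treats advice that is only approximately of low rank, and advice that is replaced by an estimate.

## 6 Discussion and Conclusion

Low rank in the map from decisions to outcomes is enough to learn arbitrary losses at the full-information rate. The only additional price, a factor $\sqrt{\log d}$, comes from discovering the span online.

Our results concern regret. The updates are convex programs, but the regularizers involve integration over a cone, and we have not analyzed running time. Theorem 2 requires a known span, and we do not know whether its factor $\log d$ is necessary. Corollary 3 uses known transitions and losses that depend on the state reached. Handling approximate rank when the span is unknown also remains open.

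---

# Supplementary Material

## S1 Proofs

**Proof roadmap.** Proposition 1 follows by integrating the curvature inequality of Lemma S1. Theorems 1 and 3 use the stability bound of Lemma S2, and Theorem 2 uses its exponential form, Lemma S3. Lemma S4 controls the growing subspace in Algorithm 2. The proof of Theorem 4 is independent of these results and uses only Lemma S5. The lemmas are collected in Section S3.

### S1.1 Proof of Proposition 1

The function $B$ is convex, nonincreasing in each coordinate, and lower semicontinuous by Fatou's lemma. It satisfies $B(sz)=B(z)-d\log s$ for $s>0$. It is finite at the uniform distribution, so it attains a finite minimum on $\Delta$.

Suppose $\langle a,\lambda^\circ\rangle=0$ for some nonzero $a\in C$. Translating a ball in $C$ along $a$ gives infinitely many disjoint subsets of $C$ on which $e^{-\langle f,\lambda^\circ\rangle}$ has the same positive integral. This contradicts $B(\lambda^\circ)<\infty$. Hence $q=\langle a,\lambda^\circ\rangle>0$.

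Homogeneity and minimality of $\lambda^\circ$ give $D_\gamma\ge0$. Monotonicity gives $B(\lambda+\gamma\lambda^\circ)\le B(\gamma\lambda^\circ)$. Thus
$$0\le D_\gamma(\lambda)\le d\log(1+1/\gamma).\tag{S1}$$
Lemma S1, applied with $\varphi(f)=\gamma\langle f,\lambda^\circ\rangle$, shows that $D_\gamma$ is continuous and convex, and that
$$D_\gamma+\log(1+w_a/\gamma)\ \text{ is convex.}\tag{S2}$$
We use two elementary integrals:
$$\int_0^\infty\gamma^{-1/2}\log(1+w/\gamma)\,d\gamma=2\pi\sqrt w,\qquad\int_0^d\log(1+1/\gamma)\,d\gamma\le\log\{e(d+1)\}.$$
Together with (S1), they give the stated ranges of $\psi$ and $\Omega$. Continuity follows by dominated convergence. Integrating (S2) against $\gamma^{-1/2}d\gamma/(2\pi)$ proves (ii).

For (i), Lemma S1 shows that $s\mapsto B(\lambda^\circ+se_i)+\log(q+sa_i)$ is convex on $[0,\infty)$. It is at most $B(\lambda^\circ)+\log(q+sa_i)=o(s)$, so it is nonincreasing. Therefore
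$$\log(1+sa_i/q)\le B(\lambda^\circ)-B(\lambda^\circ+se_i)\le d\log(1+s),$$
where the second inequality again uses homogeneity and minimality. Letting $s\downarrow0$ gives $a_i\le dq$ for every $i$, which is (i).

For (iii), let $\theta(w)=2\int_0^d\log(1+w/\gamma)\,d\gamma$. By (S2), $\Omega+\theta(w_a)$ is convex. The function $-\theta(w)-w\log w$ has second derivative
$$\frac{2d}{w(w+d)}-\frac1w\ge0\qquad(0<w\le d).$$
By (i), its composition with $w_a$ is convex on $\Delta$. Adding the two convex functions proves (iii). ∎

### S1.2 Proof of Theorem 1

Let $F_t=\psi+\eta\sum_{s<t}\langle\widehat L_s,\cdot\rangle$ and $q_t=\langle a_t,\lambda^\circ\rangle$. By Proposition 1(ii), Lemma S2(b) applies with $\chi(z)=-\sqrt{z/q_t}$. Since $\chi''(z)=\frac14z^{-3/2}q_t^{-1/2}$, it gives
$$\eta y_t\le\min F_{t+1}-\min F_t+2\eta^2y_t^2\sqrt{q_t/z_t}.$$
Sum over $t$, and use $\min F_1\ge0$ and $\min F_{T+1}\le F_{T+1}(e_i)$. For every $i$,
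$$\sum_ty_t-\sum_t\widehat L_{t,i}\le\frac d\eta+2\eta\sum_ty_t^2\sqrt{q_t/z_t}.\tag{S3}$$
Both $\langle p_t(\cdot),\lambda_t\rangle$ and $\langle p_t(\cdot),\lambda^\circ\rangle$ are probability densities. By Cauchy–Schwarz,
$$\mathbb E_t\sqrt{q_t/z_t}=\int\sqrt{\langle p_t,\lambda_t\rangle\langle p_t,\lambda^\circ\rangle}\,d\nu\le1.$$
Taking expectations in (S3) and using (1) gives $\operatorname{Reg}_T\le d/\eta+2\eta T=\sqrt{8dT}$. ∎

### S1.3 Proof of Theorem 2

Define $\Phi(G)=\max_{\lambda\in\Delta}\{\langle G,\lambda\rangle-\Omega(\lambda)\}$. Then $\Phi(0)=0$ and $\Phi(G)\ge\max_iG_i-R_d$. Put
$$q_t=\langle a_t,\lambda^\circ\rangle,\qquad w_t=\frac{z_t}{q_t},\qquad\alpha_t=\frac{\eta y_t}{w_t+\eta},\qquad\xi_t=\frac{2\eta}{w_t+2\eta},$$
so that $\eta\widehat L_t=\alpha_ta_t/q_t$.

*A pathwise bound.* Since $1-e^{-\alpha}\ge\alpha/(1+\alpha)$ for $\alpha\ge0$,
$$w_t(1-e^{-\alpha_t})\ge\frac{\eta y_tw_t}{w_t+2\eta}\ge\eta(y_t-\xi_t).$$
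The iterate $\lambda_t$ attains $\Phi(-\eta\sum_{s<t}\widehat L_s)$. Repeated use of Lemma S3 with $\alpha=-\alpha_t$ therefore gives, for every $i$,
$$-\eta\sum_t\widehat L_{t,i}-R_d\le\Phi\Big(-\eta\sum_t\widehat L_t\Big)\le-\eta\sum_t(y_t-\xi_t).$$
With $S=\eta\max_i\sum_t(\widehat L_{t,i}-L_{t,i})$, it follows that
$$\sum_ty_t-\min_i\sum_tL_{t,i}\le\frac{R_d+S}\eta+\sum_t\xi_t.\tag{S4}$$

*Exponential moments.* We claim that
$$\mathbb E\exp\Big(\sum_t\xi_t\Big)\le e^{4\eta T},\qquad\mathbb E\exp(S/d)\le e^{R_d/d}.\tag{S5}$$
The first bound follows from $e^{\xi_t}\le1+2\xi_t$ and $\mathbb E_t\xi_t\le2\eta\,\mathbb E_t(q_t/z_t)\le2\eta$.

For the second we use $\Phi$ as a potential. The general link between regret inequalities and martingale tails is developed by Rakhlin and Sridharan (2017). Let $G_t=\eta\sum_{s\le t}(\widehat L_s-L_s)$ and $G'=G_{t-1}-\eta L_t$. Let $u$ attain $\Phi(G')$, and note that $u$ is determined before $x_t$ is drawn. The definition of $\Phi$ and Lemma S3 give
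$$\Phi(G')\le\Phi(G_{t-1})-\eta\langle L_t,u\rangle,\qquad\Phi(G_t)\le\Phi(G')+w_{a_t}(u)(e^{\alpha_t}-1).$$
Set $r=\eta y_t/w_t$. Applying $\log(1+r)\ge r/(1+r/2)$ twice gives
$$\alpha_t\le\frac r{1+r}\le\log\{1+\log(1+r)\}.$$
Because $w_{a_t}(u)/d\in[0,1]$, Bernoulli's inequality yields
$$e^{\{\Phi(G_t)-\Phi(G')\}/d}\le(1+r)^{w_{a_t}(u)/d}\le1+\frac{\eta y_t\langle a_t,u\rangle}{d\,z_t}.$$
The conditional mean of the right side is at most $1+\eta\langle L_t,u\rangle/d\le e^{\eta\langle L_t,u\rangle/d}$. Hence $e^{\Phi(G_t)/d}$ is a supermartingale starting at one. Since $S\le\Phi(G_T)+R_d$, this proves (S5).

By Markov's inequality, with probability at least $1-\delta$ we have both $S\le R_d+d\log(2/\delta)$ and $\sum_t\xi_t\le4\eta T+\log(2/\delta)$. Substituting these bounds into (S4) completes the proof. ∎

### S1.4 Proof of Theorem 3

An *epoch* is a maximal run of rounds played with the same value of $D$. Fix an epoch. Let $U_t$ and $F_t$ be the subspace and objective used in round $t$, and put
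$$q_t=\|a_t\|_\infty/D,\qquad v_t=2\cdot1\{a_t\in U_t\}\Big(1+\frac{q_t}{4z_t}\Big).$$
Lemmas S2(b) and S4(b) give
$$\eta_D\langle\widehat L_t,\lambda_t\rangle\le\min\{F_t+\eta_D\langle\widehat L_t,\cdot\rangle\}-\min F_t+\eta_D^2v_t.$$
This also holds when $a_t\notin U_t$, because both sides are then zero.

By Lemma S4(a), consecutive rounds of the epoch satisfy $F_{t+1}\ge F_t+\eta_D\langle\widehat L_t,\cdot\rangle$. The inequalities therefore telescope. Using the range bound of Lemma S4(a), we obtain
$$\sum_{t\in\text{epoch}}\langle\widehat L_t,\lambda_t-e_i\rangle\le2\sqrt{TD\log(2eD)}+\sum_{t\in\text{epoch}}\eta_Dv_t.$$

Lemma S4(c) gives $\mathbb E_t[1\{a_t\in U_t\}q_t/z_t]\le\dim(U_t)/D\le1$, so $\mathbb E_tv_t\le5/2$. The value of $D$ is determined before each round. It is a power of two and is at most $2d_T$. Summing the geometric series over epochs and taking expectations gives
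$$\mathbb E\sum_t\langle\widehat L_t,\lambda_t-e_i\rangle\le\Big(\frac2{1-2^{-1/2}}+\frac52\Big)\mathbb E\sqrt{2Td_T\log(4ed_T)}\le14\,\mathbb E\sqrt{Td_T\log(4ed_T)}.$$

Setting an estimate to zero preserves $\mathbb E_t\widehat L_{t,i}\le L_{t,i}$. Moreover, $y_t=\langle\widehat L_t,\lambda_t\rangle$ except in the $d_T-1$ rounds that enlarge $U$. These rounds add at most $d_T-1\le\sqrt{Td_T}$, which proves the theorem. ∎

### S1.5 Proof of Theorem 4

We use blocks of random signs, as in Ben-David et al. (2009). The new ingredient is a way to fit order $d\log d$ separate prediction tasks into rank $d$. We reuse the same coordinates at $\log d$ scales, with amplitudes chosen so that interference between scales is summable.

*Experts.* Choose $m\ge0$ such that $n=2^m$ satisfies $3n\le d<6n$. Consider the binary tree whose nodes are the strings $u$ of length at most $m$, and put $k(u)=m-|u|$. An expert is a family $\beta=(\beta_u)_u$, where each
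$$\beta_u:\{0,1\}^{k(u)}\to\{-1,0,1\}$$
is admissible in the sense of Lemma S5. All such families are included.

A *task* is a pair $(u,r)$ with $r\in\{0,1\}^{k(u)}$. The number of tasks is $J=(m+1)n$, and $(d\log d)/12\le J\le d\log d\le T$. Let $\tau=\lfloor T/J\rfloor\ge T/(2J)$.

*Signals and tests.* Index the coordinates of $\mathbb R^n$ by $\{0,1\}^m$. Let $W_{u,r}$ be the Walsh vector that equals $(-1)^{r\cdot w}$ at each concatenation $uw$ and is zero elsewhere. Define
$$g_{u,r}=2^{-k(u)/4}\,W_{u,r},\qquad S_u(\beta_u)=2^{-3k(u)/4}\sum_r\beta_u(r)W_{u,r}.$$
Vectors attached to incomparable nodes have disjoint supports. If $v=uw$ with $|w|=j\ge0$, then for $r\in\{0,1\}^j$ and $s,s'\in\{0,1\}^{k(v)}$,
$$\langle W_{u,rs'},W_{v,s}\rangle=(-1)^{r\cdot w}\,2^{k(v)}\,1\{s=s'\}.$$
Consequently,
$$\langle g_{v,s},S_u(\beta_u)\rangle=2^{-3j/4}\sum_{r\in\{0,1\}^j}(-1)^{r\cdot w}\beta_u(rs),\qquad\langle g_{u,rs},S_v(\beta_v)\rangle=2^{-j/4}(-1)^{r\cdot w}\beta_v(s).\tag{S6}$$
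For $j=0$, both quantities equal $\beta_u(s)$. For $j\ge1$, their absolute values are at most $2\sqrt{j+1}\,2^{-j/4}$ and $2^{-j/4}$ respectively. The first of these bounds uses admissibility.

*Schedule.* Traverse the tree depth first. After entering a node $u$, traverse the subtrees of its children, then play the block of $u$, and then leave $u$. The block consists of $\tau$ rounds for each task $(u,r)$.

Every round $t$ has an independent uniform sign $\epsilon_t$. Let $Z_{u,r}$ be the sum of the signs of task $(u,r)$, and let $\sigma_u(r)$ be the sign of $Z_{u,r}$, with ties broken by a fair coin. Let $\beta_u^*$ be the pruning of $\sigma_u$ given by Lemma S5. It depends only on the randomness of block $u$.

An expert is *alive* if $\beta_v=\beta_v^*$ for every block $v$ completed so far. Let $I_u(\beta)$ and $O_u(\beta)$ indicate that $\beta$ is alive on entering and on leaving $u$, respectively. Write $v\succ u$ if $v$ is a strict descendant of $u$. Define
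$$X(\beta)=\sum_vI_v(\beta)S_v(\beta_v)\in\mathbb R^n,$$
$$f_{u,r}(\beta)=\langle g_{u,r},X(\beta)\rangle-\sum_{v\succ u}O_v(\beta)\,\langle g_{u,r},S_v(\beta_v^*)\rangle.$$
These functions have four properties.

1. *They are known in time.* Only nodes comparable with $u$ contribute to $f_{u,r}$. When block $u$ starts, all of these nodes have been entered, and all strict descendants of $u$ have been left. Hence $f_{u,r}$ is determined by earlier blocks.

2. *They have low rank.* For each realization of the signs, every $f_{u,r}$ is a linear combination of the $n$ coordinates of $X(\cdot)$ and the $2n-1$ functions $O_v(\cdot)$. Together with the constant function, these span at most $3n\le d$ dimensions.

3. *They are bounded.* A node $v\succ u$ contributes
$$I_v(\beta)\langle g_{u,r},S_v(\beta_v)\rangle-O_v(\beta)\langle g_{u,r},S_v(\beta_v^*)\rangle.$$
This vanishes if $I_v(\beta)=0$. It also vanishes if $O_v(\beta)=1$, since then $I_v(\beta)=1$ and $\beta_v=\beta_v^*$. In the remaining case, the expert ceased to be alive during the traversal of $v$, which happens for at most one node at each depth. Adding the contributions of $u$ and its ancestors, (S6) gives
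$$|f_{u,r}(\beta)|\le1+\sum_{j\ge1}2^{-j/4}\big(2\sqrt{j+1}+1\big)\le M:=35.$$

4. *One expert correlates with every task.* The expert $\beta^*=(\beta_u^*)_u$ is always alive, so
$$f_{u,r}(\beta^*)=\beta_u^*(r)+\sum_{v\prec u}\langle g_{u,r},S_v(\beta_v^*)\rangle.$$
The sum is independent of the centered variable $Z_{u,r}$. The vector $\sigma_u$ is uniform and independent of $|Z_{u,r}|$. Lemma S5 and Khintchine's inequality $\mathbb E|Z_{u,r}|\ge\sqrt{\tau/2}$ give
$$\mathbb E[Z_{u,r}f_{u,r}(\beta^*)]=\mathbb E|Z_{u,r}|\cdot\mathbb P\{\beta_u^*(r)\ne0\}\ge\tfrac12\sqrt{\tau/2}.$$

*The instance.* Let $\mathcal X=\{-1,1\}$. In a round $t$ of task $(u,r)$, set
$$p_{t,\beta}(x)=\frac12+\frac{x\,f_{u,r}(\beta)}{2M},\qquad\ell_t(x)=\frac{1-\epsilon_tx}2 .$$
In the remaining $T-J\tau$ rounds, use uniform advice and constant loss $1/2$. By properties 2 and 3, the advice is valid and has rank at most $d$.

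By property 1, $\epsilon_t$ is independent of everything available before the loss is revealed, including $p_t$ and $x_t$. The learner's expected total loss is therefore $T/2$. On the other hand, $L_{t,\beta}=\frac12-\epsilon_tf_{u,r}(\beta)/(2M)$. Property 4 gives
$$\mathbb E\Big[\sum_ty_t-\min_\beta\sum_tL_{t,\beta}\Big]\ge\frac J{4M}\sqrt{\tau/2}\ge\frac{\sqrt{JT}}{8M}\ge10^{-3}\sqrt{dT\log d}.$$
The construction does not depend on the learner's actions, so some fixed realization attains this bound. ∎

### S1.6 Proofs of Corollaries 1–3

We use Theorem 5.1 of Auer et al. (2002). It states that for $d\ge2$ arms there is a distribution over loss sequences under which every bandit algorithm has expected regret at least $\min\{\sqrt{dT},T\}/20$.

*Corollary 1.* A $d$-armed bandit is the case of $d$ experts that propose distinct point masses. This gives the lower bound for a known span. The other three bounds are Theorems 1, 3 and 4.

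*Corollary 2.* The vectors $L_t$ in Section S1.5 have rank at most $d$, and a learner who sees $p_t$ and $\ell_t$ can compute them. This gives the lower bound.

For the upper bound, simulate Algorithm 2. After receiving $L_t$, draw $i_t\sim\lambda_t$ and $y_t\sim\operatorname{Bernoulli}(L_{t,i_t})$. Supply $a_t=L_t$ if $y_t=1$, and $a_t=\mathbf 1-L_t$ otherwise. Then $d_T\le d+1$, and Theorem 3 applies. Playing the mean of $\lambda_t$ over the simulated randomness gives a deterministic algorithm with the same bound on every loss sequence.

*Corollary 3.* Take the policies as experts. Under policy $\pi$, the state $x_{h+1}$ has density $\langle\mathbb E_\pi\phi_h(x_h,u_h),\mu_h(\cdot)\rangle$. The likelihood vectors at step $h$ therefore lie in a known subspace of dimension at most $d$.

Run Algorithm 1(a) with the sum of the $H$ corresponding regularizers and the sum of the $H$ loss estimates. The regularizer takes values in $[0,dH]$. Lemma S2(b) bounds the stability term by a sum over steps. As in Section S1.2, each summand has conditional mean at most $2\eta^2$. The regret is thus at most $dH/\eta+2\eta HT=H\sqrt{8dT}$.

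For optimality, take $d$ states and $d$ actions, and let the next state equal the action. Let the class consist of all fixed action sequences, and use an independent hard $d$-armed bandit at each step. The $H$ lower bounds add. ∎

## S2 Generalization Results

Suppose the true advice $p_t$ is arbitrary. Let $\bar p_t$ be *model advice* satisfying Assumption 1, whose coordinates are again probability densities.

**Proposition S1 (Inexact advice).**

*(a) Suppose $\operatorname{TV}(p_{t,i},\bar p_{t,i})\le\varepsilon$ for all $t,i$, and the learner observes both $p_t(x_t)$ and $\bar p_t(x_t)$. Then regret at most $\sqrt{8dT}+2\varepsilon T$ is attainable without knowing $\varepsilon$.*

*(b) Suppose $\operatorname{KL}(p_{t,i}\|\bar p_{t,i})\le\kappa\le1$ for all $t,i$, with $\kappa$ known, and the only likelihood vector observed is $\bar p_t(x_t)$. Then regret at most $4\sqrt{2R_dT}+6T\sqrt{d\kappa}$ is attainable.*

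Part (b) covers a model fitted to outcome data that contain no losses. Its first term is the cost of learning the losses, and its second is the cost of the estimated outcome model.

*Proof.* (a) Let $\bar a_t=\bar p_t(x_t)$, $\bar z_t=\langle\bar a_t,\lambda_t\rangle$ and $\bar y_t=y_t\min\{1,\bar z_t/z_t\}$. Run Algorithm 1(a) on the pairs $(\bar a_t,\bar y_t)$, using a zero estimate when $\bar z_t=0$. Then (S3) holds for the barred quantities.

Write $z(x)=\langle p_t(x),\lambda_t\rangle$ and $\bar z(x)=\langle\bar p_t(x),\lambda_t\rangle$. We have
$$\mathbb E_t\bar y_t=\int\ell_t\min\{z,\bar z\}\,d\nu\ge\mathbb E_ty_t-\varepsilon,\qquad\mathbb E_t\widehat L_{t,i}\le\int\ell_t\,\bar p_{t,i}\,d\nu\le L_{t,i}+\varepsilon.$$
Each summand on the right of (S3) has conditional mean at most $\int\sqrt{\bar z\,\langle\bar p_t,\lambda^\circ\rangle}\,d\nu\le1$. This proves (a).

(b) Run Algorithm 1(b) with $\bar p_t(x_t)$ in place of $a_t$. Let $P$ be the law of the interaction. Let $Q$ be the law obtained by drawing outcomes from $\bar p_t$ and leaving all other conditional distributions unchanged. The chain rule gives $\operatorname{KL}(P\|Q)\le T\kappa$.

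With mean losses computed from $\bar p_t$, inequality (S4) holds pathwise and (S5) holds under $Q$. The Donsker–Varadhan inequality gives
$$\mathbb E_PS\le R_d+dT\kappa,\qquad\mathbb E_P\sum_t\xi_t\le4\eta T+T\kappa.$$
By Pinsker's inequality, true and model mean losses differ by at most $\sqrt{\kappa/2}$. Therefore
$$\operatorname{Reg}_T\le\frac{2R_d+dT\kappa}\eta+4\eta T+T\kappa+T\sqrt{\kappa/2}.$$
Choosing $\eta=\sqrt{(2R_d+dT\kappa)/(4T)}$ proves (b). ∎

## S3 Technical Lemmas

The first lemma is a version of the Dikin ellipsoid property of barriers. We prove it directly.

**Lemma S1 (Curvature along the cone).** *Let $U\ni\mathbf 1$ be a subspace and let $C_U=U\cap\mathbb R_+^N$. Let $\varphi:C_U\to[0,\infty)$ be continuous, positively homogeneous, subadditive, and positive away from zero. Then*
$$A(\lambda)=\log\int_{C_U}e^{-\langle f,\lambda\rangle-\varphi(f)}\,df$$
*is finite, smooth and convex on $\mathbb R_+^N$. For every nonzero $a\in C_U$, the function $A(\lambda)+\log\{\langle a,\lambda\rangle+\varphi(a)\}$ is convex on $\mathbb R_+^N$.*

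*Proof.* By compactness, $\varphi$ dominates a positive multiple of a norm. Hence $A$ is smooth on a neighborhood of $\mathbb R_+^N$. Its Hessian at $\lambda$ is the covariance of a random vector $Y\in U$ with density
$$\rho(f)\propto e^{-\langle f,\lambda\rangle-\varphi(f)}\,1\{f\in C_U\}.$$
Put $c=\langle a,\lambda\rangle+\varphi(a)$. It suffices to show that $\operatorname{Cov}(Y)\succeq aa^\top/c^2$.

Since $C_U+sa\subseteq C_U$, subadditivity gives $\rho(f+sa)\ge e^{-cs}\rho(f)$ for $f\in U$ and $s\ge0$. Write $Y=Y'+\zeta a$, with $Y'$ in a fixed complement of $\mathbb Ra$ in $U$. Given $Y'$, the variable $\zeta$ has a density $g$ for which $\Lambda(s)=e^{cs}g(s)$ is nondecreasing. Integrability of $g$ forces $\Lambda(-\infty)=0$. Thus, for almost every $s$,
$$g(s)=\int_{v\le s}c\,e^{-c(s-v)}\,\frac{e^{-cv}}c\,d\Lambda(v).$$
This expresses $g$ as a mixture of shifted exponential densities of rate $c$. The mixing measure has mass one by Tonelli's theorem. Hence $\operatorname{Var}(\zeta\mid Y')\ge c^{-2}$, and
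$$\operatorname{Cov}(Y)\succeq\mathbb E\operatorname{Cov}(Y\mid Y')\succeq aa^\top/c^2 .\qquad∎$$

**Lemma S2 (Growth and stability).** *Let $\lambda$ minimize a continuous function $F$ on $\Delta$. For $h=1,\dots,H$, let $a_h\in\mathbb R_+^N$ satisfy $z_h=\langle a_h,\lambda\rangle>0$. Let $\chi_h$ be continuous on $[0,\infty)$ and twice differentiable on $(0,\infty)$. Suppose $F-\sum_h\chi_h(\langle a_h,\cdot\rangle)$ is convex.*

*(a) For every $\lambda'\in\Delta$, with $z_h'=\langle a_h,\lambda'\rangle$,*
$$F(\lambda')-F(\lambda)\ge\sum_h\big\{\chi_h(z_h')-\chi_h(z_h)-\chi_h'(z_h)(z_h'-z_h)\big\}.$$

*(b) If each $\chi_h''$ is positive and nonincreasing, then for $y_h\ge0$, $\eta>0$ and $\widehat L=\sum_hy_ha_h/z_h$,*
$$\eta\langle\widehat L,\lambda\rangle\le\min\{F+\eta\langle\widehat L,\cdot\rangle\}-\min F+\sum_h\frac{\eta^2y_h^2}{2z_h^2\chi_h''(z_h)}.$$

*Proof.* Let $F_0$ denote the convex function in the hypothesis. For $s\in(0,1]$, convexity and minimality of $\lambda$ give
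$$F_0(\lambda')-F_0(\lambda)\ge\frac{F_0(\lambda+s(\lambda'-\lambda))-F_0(\lambda)}s\ge-\sum_h\frac{\chi_h(z_h+s(z_h'-z_h))-\chi_h(z_h)}s.$$
Letting $s\downarrow0$ proves (a).

Let $b_h\ge0$ be the $h$th summand in (a). If $z_h'<z_h$, then $b_h\ge\chi_h''(z_h)(z_h-z_h')^2/2$, because $\chi_h''$ is nonincreasing. Maximizing a quadratic gives
$$\eta y_h\frac{z_h-z_h'}{z_h}-b_h\le\frac{\eta^2y_h^2}{2z_h^2\chi_h''(z_h)}.$$
If $z_h'\ge z_h$, the left side is nonpositive, so the inequality still holds. Sum over $h$, apply (a), and let $\lambda'$ minimize $F+\eta\langle\widehat L,\cdot\rangle$. ∎

**Lemma S3 (Exponential stability).** *Let $u$ attain $\Phi(G)=\max_{\lambda\in\Delta}\{\langle G,\lambda\rangle-\Omega(\lambda)\}$. For every nonzero $a\in C$ and every $\alpha\in\mathbb R$, with $q=\langle a,\lambda^\circ\rangle$,*
$$\Phi(G+\alpha a/q)\le\Phi(G)+w_a(u)(e^\alpha-1).$$

*Proof.* Put $w=w_a(u)$. Suppose $w=0$, and let $u_s=(1-s)u+s\lambda^\circ$. Then $w_a(u_s)=s$, and Proposition 1(iii) gives $\Omega(u_s)-\Omega(u)\le s\log s+O(s)$. For small $s$ this contradicts the optimality of $u$. Thus $w>0$.

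Apply Lemma S2(a) with $F=\Omega-\langle G,\cdot\rangle$ and $\chi(z)=(z/q)\log(z/q)$. For every $\lambda\in\Delta$, writing $w'=w_a(\lambda)$, we obtain
$$\langle G+\alpha a/q,\lambda\rangle-\Omega(\lambda)\le\Phi(G)+\alpha w'-w'\log(w'/w)+w'-w.$$
The right side is largest at $w'=we^\alpha$, where it equals the claimed bound. ∎

**Lemma S4 (Regularizers for a growing span).** *Let $U$ and its basis be constructed as in Algorithm 2, with $k=\dim U\le D$.*

*(a) The function $\Psi_{U,D}$ is continuous on $\Delta$ and takes values in $[0,2D\log(2eD)]$. For fixed $D$, enlarging $U$ as in the algorithm does not decrease it.*

*(b) For a nonzero $a\in U\cap\mathbb R_+^N$, let $q=\|a\|_\infty/D$ and $\chi(z)=-\int_0^1\log(z+v^2q)\,dv$. Then $\Psi_{U,D}-\chi(\langle a,\cdot\rangle)$ is convex. Moreover, $\chi''$ is positive and nonincreasing, and*
$$\frac1{2z^2\chi''(z)}\le2\Big(1+\frac q{4z}\Big).$$

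*(c) Any advice $p$ satisfies $\int1\{p(x)\in U\}\,\|p(x)\|_\infty\,d\nu(x)\le k$.*

*Proof.* (a) Let $U_j=\operatorname{span}\{f_1,\dots,f_j\}$ and $C_j=U_j\cap\mathbb R_+^N$. The cone $C_{j+1}$ contains $\{f+sf_{j+1}:f\in C_j,\ s\ge0\}$. Also, $\langle f_{j+1},\lambda\rangle+\gamma\|f_{j+1}\|_\infty\le1+\gamma$. Integrating over $s$ shows that the integral over $C_{j+1}$ is at least $(1+\gamma)^{-1}$ times the integral over $C_j$. Hence
$$A_{U_{j+1}}\ge A_{U_j}\ge A_{U_1}=0,$$
which proves monotonicity and nonnegativity.

For the upper bound, let $K_j=U_j\cap[0,1]^N$, so that $\operatorname{vol}(K_1)=1$. For $j\ge2$, the choice of $f_j$ ensures that the last basis coordinate of each point of $K_j$ lies in $[-1,1]$. The reflection $f\mapsto\mathbf 1-f$ exchanges the slices of $K_j$ with last coordinates $s$ and $-s$. Their Minkowski average lies in $K_{j-1}$. By the Brunn–Minkowski inequality, every slice has volume at most $\operatorname{vol}(K_{j-1})$. Thus $\operatorname{vol}(K_k)\le2^{k-1}$, and
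$$\int_{C_k}e^{-\gamma\|f\|_\infty}df=k!\,\gamma^{-k}\operatorname{vol}(K_k)\le(2k/\gamma)^k.$$
For $\gamma=v^2/D\le1$, this gives $A_U(\lambda,\gamma)\le2D\log(2D/v)$. Integrating over $v\in(0,1)$ gives the range bound. Continuity follows by dominated convergence.

(b) Apply Lemma S1 with $\varphi(f)=v^2\|f\|_\infty/D$, and integrate over $v$ to obtain convexity. Next,
$$\chi''(z)=\int_0^1\frac{dv}{(z+v^2q)^2}\ge\frac{\min\{1,\sqrt{z/q}\}}{4z^2}.$$
The final bound follows from $\max\{1,\sqrt s\}\le1+s/4$.

(c) This is the barycentric spanner argument of Awerbuch and Kleinberg (2004). Among the $N$ coordinate functionals restricted to $U$, choose $k$ with the largest absolute determinant, and call their indices $i_1,\dots,i_k$. By Cramer's rule, every other coordinate functional is a combination of these with coefficients in $[-1,1]$. Hence $\|p(x)\|_\infty\le\sum_jp_{i_j}(x)$ whenever $p(x)\in U$. Each $p_{i_j}$ is a probability density, which proves the claim. ∎

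Call $\beta:\{0,1\}^k\to\{-1,0,1\}$ *admissible* if, for all $1\le j\le k$, $s\in\{0,1\}^{k-j}$ and $w\in\{0,1\}^j$,
$$\Big|\sum_{r\in\{0,1\}^j}(-1)^{r\cdot w}\beta(rs)\Big|\le2\sqrt{(j+1)2^j}.\tag{S7}$$

**Lemma S5 (Pruning random signs).** *There is a map from sign vectors $\sigma:\{0,1\}^k\to\{-1,1\}$ to admissible vectors $\beta$ with $\beta(r)\in\{0,\sigma(r)\}$ for every $r$. If $\sigma$ is uniform, then $\mathbb P\{\beta(r)\ne0\}\ge1/2$ for every $r$.*

*Proof.* A *level-$j$ group* is a set $\{rs:r\in\{0,1\}^j\}$ with $s$ fixed. Each such group is the union of two groups of level $j-1$. Start with $\beta=\sigma$. For $j=1,\dots,k$ in turn, set $\beta$ to zero on every level-$j$ group where the current vector violates (S7) for some $w$. Setting a whole group to zero preserves all constraints of lower levels, so the final vector is admissible.

We claim that after stage $j$, the restrictions of $\beta$ to the level-$j$ groups are independent and symmetric, and that each restriction $Y$ satisfies
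$$\mathbb Ee^{\langle\theta,Y\rangle}\le e^{\|\theta\|_2^2/2}\qquad\text{for all }\theta .$$
This holds at $j=0$. It is preserved when two independent groups are concatenated. It is also preserved by pruning. Indeed, the event $\mathcal K$ that a group is kept is invariant under $Y\mapsto-Y$, so $Y1_{\mathcal K}$ is symmetric and
$$\mathbb Ee^{\langle\theta,Y\rangle1_{\mathcal K}}=\mathbb E\cosh(\langle\theta,Y\rangle1_{\mathcal K})\le\mathbb E\cosh\langle\theta,Y\rangle=\mathbb Ee^{\langle\theta,Y\rangle}.$$

A Chernoff bound and a union bound over $w$ now show that a given level-$j$ group is set to zero at stage $j$ with probability at most
$$2^{j+1}e^{-2(j+1)}\le2^{-(j+1)}.$$
Each coordinate belongs to one group at every level. Summing over $j\ge1$ bounds its probability of being set to zero by $1/2$. ∎
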